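\documentclass[10pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Depth Separation for Wavelet Scattering Regression\\ of Quantum Chemical Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hirn, Mallat and Poilvert observed numerically that Fourier and wavelet invariants leave a bias in the linear regression of molecular energies, which second order scattering invariants largely remove. We prove a three dimensional form of this separation for the exact Schr\"odinger ground state energy. All first order invariants, whatever the atomic densities, axially symmetric filters and pointwise nonlinearities, solve one explicit linear differential equation. The energy violates it, because of many-body dispersion. It therefore stays at a positive distance from their span, on every open set of geometries that can be deformed without level crossing into seven or more separated closed shell fragments. The hypotheses are verified for helium clusters. In contrast, for a generic choice of atomic densities, one second order Morlet invariant per dyadic scale is enough to approximate the energy uniformly on every compact set of molecules. The same invariants approximate every local energy with an arbitrarily small error per atom, uniformly in the number of atoms.
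\end{abstract}

\tableofcontents

\section{Introduction}

Machine learning replaces the solution of the electronic Schr\"odinger equation by a regression over known molecules. A linear regression approximates the ground state energy $f(x)$ of a molecule $x$ by $\sum_k w_k \phi_k(x)$, where the functions $\phi_k$ are invariant to isometries and to permutations of the atoms. More training data improve the weights $w_k$, but cannot bring the error below the distance from $f$ to the span of the dictionary. Whether this bias can be made to vanish is the first question to ask about a family of invariants.

Hirn, Mallat and Poilvert \cite{HMP} build their dictionaries from a sum $\rho[x]$ of radial atomic densities. First order invariants are norms of the Fourier or wavelet transform of $\rho[x]$. Second order invariants apply another wavelet transform to the wavelet modulus, following \cite{Mallat}. They proved that first order invariants suffice for the classical Coulomb energy of a known charge density. For quantum energies of planar molecules, they found that a tenfold increase of the database barely reduced the first order error, whereas it halved the second order error. They attributed the difference to the exchange-correlation energy, and left its mathematical explanation open. Three dimensional variants were developed numerically in \cite{Eickenberg, Sinz}.

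To our knowledge, it has not been proved that the second layer is needed, nor that it is enough. An $\mathbf L^1$ wavelet norm is a non-polynomial function of all the atoms, so one could hope to remove the bias by adding scales, densities and nonlinearities. On the other hand, second order invariants are indexed by only two scales and one angle, while a molecule of $K$ atoms has $3K-6$ degrees of freedom.

Linear universality is known for dictionaries designed to contain all invariant polynomials \cite{Shapeev, Drautz, Dusson}. Negative results for atomic descriptors usually show that different configurations receive the same features \cite{Pozdnyakov, Hordan}. For scattering networks, the separation capacity has been studied in finite dimension \cite{Haberle}. Depth separations for neural networks, such as \cite{EldanShamir}, bound the width that a shallow network needs on a specially constructed target. Here the target is the physical energy, and the shallow model fails at every width.

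Section \ref{sec:setting} defines the energy and the dictionaries. Section \ref{sec:first} proves that first order regressions have a bias which cannot be removed (Theorem \ref{thm:first}). A wavelet coefficient does not change when a single atom turns around the axis of the wavelet. Eliminating the axis gives a differential equation, in the spirit of John's range condition for the X-ray transform \cite{John}. We show that it is violated by the dispersion energy of a ring of seven or more molecules. Analyticity then carries the violation to all geometries reached without a level crossing. The obstruction is thus present on arbitrarily small open sets, whether or not the invariants tell the molecules of that set apart. It also applies to embedded atom and bond order potentials \cite{DawBaskes, Tersoff}.

Ring terms are classical in the physics of dispersion forces \cite{AxilrodTeller, Bade}. Rigorous expansions at large distance go back to Morgan and Simon \cite{MorganSimon}. The two-body and three-body terms are derived in \cite{AnapolitanosSigal, AnapolitanosLewin, Barbaroux}, under hypotheses like ours. We use the same localization methods, and the average over orientations of Lieb and Thirring \cite{LiebThirring}, to isolate the $n$-body ring.

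Section \ref{sec:second} proves that a second layer removes the bias, for a generic density model (Theorem \ref{thm:second}). Only the Morlet wavelet, consecutive dyadic scales and a right angle are used. As in holography \cite{Gabor}, the smooth part of the density acts as a reference which linearizes the first modulus. The two wavelets then combine into a filter with no axis of rotation. Universality follows by a duality argument, as in \cite{Cybenko}, in which the minimal distance between atoms resolves the remaining reflection ambiguities.

\section{Molecular Energies and Invariant Dictionaries}
\label{sec:setting}

\subsection{Ground State Energy}

A molecule $x=\{r_k,z_k\}_{k\le K}$ consists of distinct positions $r_k\in\R^3$ and charges $z_k\in\{1,\dots,Z\}$, where $Z$ is fixed. With $N$ electrons, its Hamiltonian on $\bigwedge^N \mathbf L^2(\R^3;\C^2)$ is
\[
H_N(x)=-\frac12\sum_{i\le N}\Delta_{\bar r_i}-\sum_{i,k}\frac{z_k}{|\bar r_i-r_k|}
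+\sum_{i<i'}\frac1{|\bar r_i-\bar r_{i'}|}+\sum_{k<l}\frac{z_kz_l}{|r_k-r_l|}.
\]
Let $E_N(x)$ be the bottom of its spectrum. The energy to be regressed is $f(x)=E_N(x)$ for $N=\sum_k z_k$.

We use the following classical facts; see \cite{Zhislin, ReedSimon} and the review in \cite[Section 1.1]{AnapolitanosLewin}. The function $f$ is continuous. Its value is an isolated eigenvalue of finite multiplicity, whose eigenfunctions decay exponentially. We call $x$ \emph{nondegenerate} if this eigenvalue is simple. For fixed charges, the nondegenerate positions form an open set on which $f$ is real analytic \cite{Hunziker}. The proof in \cite{Hunziker} applies the same change of variables to each electron, so it respects spin and antisymmetry.

\subsection{Fourier, Wavelet and Scattering Invariants}

A density model is a family $g=(g_1,\dots,g_Z)$ of radial integrable functions. It represents $x$ by
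\[
\rho[x](u)=\sum_k g_{z_k}(u-r_k).
\]
The Morlet wavelet of direction $\eta\in S^2$ and scale $2^j$ is
\[
\psi_{j,\eta}(u)=2^{-3j}\psi_\eta(2^{-j}u),\qquad
\psi_\eta(u)=e^{-|u|^2/2}\big(e^{i\eta\cdot u}-e^{-1/2}\big).
\]
The first order invariants of \cite{HMP} are the total charge and, for $p=1,2$,
\begin{equation}\label{eq:firstorder}
\int_{S^2}|\hat\rho[x](\alpha\eta)|^p\,d\eta
\qquad\text{and}\qquad
\int_{S^2}\int_{\R^3}|\rho[x]*\psi_{j,\eta}(u)|^p\,du\,d\eta .
\end{equation}
Let $(\eta_1,\eta_2,\eta_3)$ be the canonical basis. Among second order invariants we only need
\begin{equation}\label{eq:secondorder}
S_j[g](x)=\int_{\OO(3)}\int_{\R^3}
\big|\,|\rho[x]*\psi_{j,R\eta_1}|*\psi_{j+1,R\eta_2}(u)\big|\,du\,dR,\qquad j\in\Z .
\end{equation}
This is the $\mathbf L^1$ scattering coefficient of \cite{HMP} with $j'=j+1$ and a right angle between the two wavelets. We average over the whole orthogonal group, with its normalized Haar measure, so that it is exactly invariant to isometries.

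\section{Fourier and Wavelet Invariant Regression}
\label{sec:first}

In this section the charges are fixed, and $x$ is identified with $(r_1,\dots,r_K)$.

\subsection{A Differential Equation for First Order Invariants}

A function $F(x)$ is \emph{axial} if there is a line such that $F$ is unchanged when any single atom is rotated about that line. A \emph{first order functional} is a superposition
\begin{equation}\label{eq:superposition}
\tilde f(x)=\int F_\tau(x)\,dm(\tau)
\end{equation}
of axial functions, each with its own line. Here $m$ is $\sigma$-finite, $F_\tau(x)$ is jointly measurable, and $\int|F_\tau|\,dm(\tau)$ is locally integrable in $x$.

First order functionals form a vector space which contains \eqref{eq:firstorder}. Indeed, $\hat\rho[x](\alpha\eta)$ depends on $r_k$ only through $\eta\cdot r_k$. Moreover $g_z*\psi_{j,\eta}$ is invariant to rotations about $\eta$, so $\rho[x]*\psi_{j,\eta}(u)$ is axial about the line $u+\R\eta$. More generally, one may take any number of density models, including Diracs, and any filters symmetric about $\eta$. One may then apply any joint nonlinearity to their outputs at $(u,\eta)$ before integrating.

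Partition the atoms into groups $A_1,\dots,A_n$, with $n\ge7$. The rigid motions of the group $A_a$ are generated by the six vector fields in the column
\[
J_a=\sum_{k\in A_a}\begin{pmatrix}\nabla_{r_k}\\ r_k\times\nabla_{r_k}\end{pmatrix}.
\]
Let $P_a$ denote its first three entries. Entries of different columns commute, so we can define
\begin{equation}\label{eq:D}
\cD=\det(J_1,\dots,J_6)\,\prod_{a=7}^n (P_a\cdot P_a).
\end{equation}

\begin{lemma}\label{lem:pde}
Let $F$ be a first order functional, or a locally integrable function which does not depend on the atoms of one of the groups. Then $\cD F=0$ in the sense of distributions.
\end{lemma}

\begin{proof}
Each term of $\cD$ has a factor from every group, which can be moved to the right. This proves the second case.

Let $F$ be locally integrable and axial about $u+\R\eta$. Rotating the group $A_a$ about this line gives $\ell^TJ_aF=0$ for every $a$, where $\ell=(u\times\eta,\eta)\in\R^6$. Choose a matrix $B$ of determinant $1$ whose first row is $\ell^T$. Then $\det(J_1,\dots,J_6)=\det(BJ_1,\dots,BJ_6)$. Each term of the last determinant contains a factor $\ell^TJ_a$, which can be moved to the right. Hence $\cD F=0$. Fubini's theorem extends this to \eqref{eq:superposition}.
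\end{proof}

\subsection{Lower Bound on the Regression Error}

Let $y_1,\dots,y_n$ be molecules or single atoms, with total charges $N_1,\dots,N_n$. We call them a \emph{closed shell family} if each $y_a$ is nondegenerate, and if moving electrons between them costs energy:
\begin{equation}\label{eq:neutral}
\sum_a E_{M_a}(y_a)>\sum_a E_{N_a}(y_a)
\quad\text{whenever } (M_a)_a\ne(N_a)_a \text{ and } \sum_aM_a\le\sum_aN_a .
\end{equation}
These are the usual assumptions in the theory of van der Waals forces. For centers $u\in(\R^3)^n$ and orientations $R\in\SO(3)^n$, let
\[
x(u,R)=\bigcup_{a\le n}\,(u_a+R_ay_a).
\]
Lemma \ref{lem:ring} below shows that $x(u,R)$ is nondegenerate when all $|u_a-u_b|$ exceed some $L_0$. These configurations form a connected set, since any path of distinct centers can be dilated. Let $\cU\subset\R^{3K}$ be the connected component of the nondegenerate set which contains them. It consists of all geometries that can be deformed into the separated fragments without a level crossing. Bonds may be formed and broken along the way.

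\begin{theorem}\label{thm:first}
Let $y_1,\dots,y_n$ be a closed shell family with $n\ge7$, and let $O$ be a nonempty open subset of $\cU$. There exists $c>0$ such that
\begin{equation}\label{eq:lower}
\int_O|f(x)-\tilde f(x)-h(x)|\,dx\ \ge\ c
\end{equation}
for every first order functional $\tilde f$, and every finite sum $h$ of locally integrable functions of at most $n-1$ atoms. In particular, this holds for $n\ge7$ helium atoms.
\end{theorem}

\begin{proof}
Let $A_a$ be the atoms of $y_a$. We first prove that $\cD f$ is not identically zero on $\cU$. For a smooth function $F$ on $\cU$ and distant centers, set $\bar F(u)=\int F(x(u,R))\,dR$. A rigid motion of the group $A_a$ moves $u_a$ and multiplies $R_a$ on the left. Invariance of the Haar measure gives
\begin{equation}\label{eq:intertwine}
\overline{\cD F}=\cD_0\bar F,
\end{equation}
where $\cD_0$ is the operator \eqref{eq:D} for $n$ groups reduced to the points $u_a$.

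For a cycle $G=(a_1,\dots,a_n)$ which visits each fragment once, define
\[
T_G(u)=\tr\big(T(u_{a_1}-u_{a_2})\cdots T(u_{a_n}-u_{a_1})\big),
\qquad T(e)=\frac{|e|^2\,\mathrm{Id}-3ee^T}{|e|^5}.
\]
Cycles are identified with their sets of edges. The next lemma shows that these rings are the leading terms which involve all the fragments.

\begin{lemma}\label{lem:ring}
For $L$ large enough, $x(Lu,R)$ is nondegenerate for all $R$ and all $u$ with $\min_{a\neq b}|u_a-u_b|\ge1$. There are constants $\gamma_G>0$ such that, uniformly for such $u$,
\[
\bar f(Lu)=h_L(u)+(-1)^{n-1}L^{-3n}\sum_G\gamma_G\,T_G(u)+o(L^{-3n}),\qquad L\to\infty,
\]
where $h_L$ is a finite sum of continuous functions, each independent of some $u_a$.
\end{lemma}

Suppose that $\cD f=0$ on $\cU$. The operator $\cD_0$ is homogeneous under dilations, so by \eqref{eq:intertwine} it annihilates $u\mapsto\bar f(Lu)$. It also annihilates $h_L$. Multiplying by $L^{3n}$ and taking the limit in the sense of distributions gives $\cD_0\sum_G\gamma_GT_G=0$ on an open set. This contradicts the following lemma.

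\begin{lemma}\label{lem:nonzero}
If $n\ge7$ and all $\gamma_G$ are nonzero, then $\cD_0\sum_G\gamma_GT_G$ does not vanish on any nonempty open set.
\end{lemma}

Thus $\cD f$ is a nonzero real analytic function on the connected set $\cU$, and it cannot vanish on $O$. Choose $\chi\in C_c^\infty(O)$ with $\int\chi\,\cD f=1$. Lemma \ref{lem:pde} gives $\int(f-\tilde f-h)\,\cD^*\chi=1$. This proves \eqref{eq:lower} with $c=\|\cD^*\chi\|_\infty^{-1}$. The last assertion follows from a third lemma.

\begin{lemma}\label{lem:helium}
Any number of helium atoms form a closed shell family.
\end{lemma}

Lemmas \ref{lem:ring}, \ref{lem:nonzero} and \ref{lem:helium} are proved in Appendix \ref{app:first}.
\end{proof}

The constant $c$ does not depend on the densities, the filters, the number of invariants or the size of the weights. Learning any of them from data cannot remove the bias.

The bound also holds for locally uniform limits of first order functionals. These include sums over $k\neq l$ of terms
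\[
\Phi\Big(|r_k-r_l|,\ \sum_{m}\phi\big(|r_k-r_l|,|r_k-r_m|,|r_l-r_m|\big)\Big),
\]
with $\Phi$ and $\phi$ continuous, which is the form of embedded atom and bond order potentials. To see this, replace $r_k,r_l$ by their projections $r_k',r_l'$ on a line. Multiply by $\epsilon^{-4}|r_k'-r_l'|^2$ if the line passes within $\epsilon$ of both atoms, and by zero otherwise. The result is axial, and its integral over all lines converges to a constant multiple of the original term as $\epsilon\to0$.

\section{Scattering Invariant Regression}
\label{sec:second}

Let $\cG$ be the set of density models for which each $g_z$ is radial, nonnegative and $C^1$, with $\int g_z=z$, and $e^{|u|}(|g_z(u)|+|\nabla g_z(u)|)\to0$ at infinity. It is a complete metric space for the distance given by the norm
\[
\max_z\,\sup_u\,e^{|u|}\big(|g_z(u)|+|\nabla g_z(u)|\big).
\]

Fix $\delta>0$. Let $\Omega_\delta$ be the set of all configurations $Y$ of atoms at mutual distances at least $\delta$, which may be empty, finite or infinite. We write $y\in Y$ both for an atom and for its position. We give $\Omega_\delta$ the weakest topology for which $Y\mapsto\sum_{y\in Y}W(y)$ is continuous, for every continuous compactly supported function $W$ of position and charge. It is compact and metrizable. A \emph{local energy} is a function
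\[
h(x)=\sum_k V(x-r_k),
\]
where $V$ is continuous on $\Omega_\delta$ and invariant to $\OO(3)$. This includes all continuous interatomic potentials with a cutoff radius, of any body order. Errors per atom are measured by
\[
\|h\|_\delta=\sup\big\{\,|h(x)|/K\ :\ K\ge1,\ x\in\Omega_\delta\text{ has $K$ atoms}\,\big\}.
\]

\begin{theorem}\label{thm:second}
There is a dense subset $\cG^*$ of $\cG$, which is a countable intersection of open sets, such that the following holds for every $g\in\cG^*$ and all $\delta,\epsilon>0$.
\begin{enumerate}
\item For every local energy $h$, there are finitely many weights $w_j$ such that
\[
\Big\|h-\sum_jw_j\,S_j[g]\Big\|_\delta\le\epsilon .
\]
\item For every $D>0$, there are finitely many weights $w_j$ such that
\[
\Big|f(x)-\sum_jw_j\,S_j[g](x)\Big|\le\epsilon
\]
for all molecules $x\in\Omega_\delta$ of diameter at most $D$, of all compositions.
\end{enumerate}
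\end{theorem}

\begin{proof}
For a function $F$ on $\Omega_\delta$, write
\[
\lb F\rb(x)=\int_{\OO(3)}\int_{\R^3}F(R^{-1}x-u)\,du\,dR .
\]
A \emph{ripple} is a finite list $(t_m,a_m)_m$. The numbers $t_m>0$ are linearly independent over $\mathbb Q$. For each charge, $a_m(y)$ is a real function of $|y|$ which belongs to $C_c^\infty(0,\infty)$. With $\hat y=y/|y|$, a ripple defines the continuous function
\begin{equation}\label{eq:I}
I(Y)=\mathbb E\,\Big|\sum_{y\in Y}\sum_m a_m(y)\,\sinh(t_m\hat y_1)\,\sinh(t_m\hat y_2)\,
\cosh(t_m\hat y_2+i\varphi_{y,m})\Big| ,
\end{equation}
where the phases $\varphi_{y,m}$ are independent and uniform in $[0,2\pi]$. The first lemma obtains $\lb I\rb$ from a single scattering coefficient, after a small change of the density model.

\begin{lemma}\label{lem:ripple}
For every ripple and every $g^0$ in a dense subset of $\cG$, there are $g^{(j)}\in\cG$ such that
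\[
g^{(j)}\to g^0\quad\text{and}\quad
\big\|2^{-3j/2}S_j[g^{(j)}]-\lb I\rb\big\|_\delta\to0,\qquad\text{as } j\to-\infty .
\]
\end{lemma}

The second lemma shows that there are enough of these functions.

\begin{lemma}\label{lem:dense}
Every local energy belongs to the closure, for $\|\cdot\|_\delta$, of the linear span of the functions $\lb I\rb$.
\end{lemma}

Both are proved in Appendix \ref{app:second}. Since $C(\Omega_\delta)$ is separable, Lemma \ref{lem:dense} remains true for a countable family of ripples. For each of them and each integer $p\ge1$, consider
\[
\big\{g\in\cG\ :\ \|2^{-3j/2}S_j[g]-\lb I\rb\|_\delta<1/p\ \text{ for some } j\big\}.
\]
This set is dense by Lemma \ref{lem:ripple}. It is open, because Young's inequality gives
\begin{equation}\label{eq:young}
\|S_j[g]-S_j[g']\|_\delta\le\|\psi_{\eta_1}\|_1^2\,\max_z\|g_z-g'_z\|_1 .
\end{equation}
Let $\cG^*$ be the intersection of all these sets, for $\delta=1,\frac12,\frac13,\dots$. It is dense by Baire's theorem, and the first assertion holds on $\cG^*$ for these $\delta$. A continuous invariant function on a closed invariant subset of $\Omega_\delta$ extends to one on $\Omega_\delta$, by Tietze's theorem and an average over $\OO(3)$. The first assertion therefore holds for all $\delta$.

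The molecules of diameter at most $D$ with an atom at the origin form a closed invariant subset of $\Omega_\delta$, on which $f/K$ is continuous. Extend it in the same way to a function $V$. The resulting local energy equals $f$ on all molecules of diameter at most $D$. Their number of atoms is bounded, so the second assertion follows from the first.
\end{proof}

The density model in Theorem \ref{thm:second} is chosen once, independently of the energy and of the accuracy. By \eqref{eq:young}, for a given energy and accuracy it can be replaced by a smooth one. For $g\in\cG^*$, the two theorems apply to the same density and the same wavelet. Adding second order terms to the dictionary then takes the bias from a positive constant to zero.

\section{Conclusion}

Fourier and wavelet invariants cannot linearly regress the exact quantum energy. A specific part of the correlation energy, the dispersion energy of rings, violates a differential equation which they all satisfy. For a generic density model, second order scattering invariants have no such limitation, and higher orders are not needed to remove the bias.

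Both results are qualitative. Theorem \ref{thm:first} gives no numerical value for the bias, and we do not claim that seven fragments is the least possible number. Its hypotheses are proved here for helium, and remain assumptions for organic molecules. It concerns open sets of three dimensional geometries, so it does not by itself account for the planar experiments of \cite{HMP}. Nor does it cover nonlinear functions of the integrated invariants, or general solid harmonic filters \cite{Eickenberg}.

The proof of Theorem \ref{thm:second} uses fine scales and large weights, and gives no rate in the number of terms. It does not decide whether the particular densities used in \cite{HMP} yield a universal dictionary.

\appendix

\section{First Order Lemmas from Section \ref{sec:first}}
\label{app:first}

\subsection{Proof of Lemma \ref{lem:ring}}

Set $s=L^{1/(2n+2)}$. All estimates are for large $L$, uniformly in $R$ and in $u$ with $\min|u_a-u_b|\ge1$.

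\paragraph{Reduction to distinguishable fragments.}
On $\cH=\bigotimes_a\bigwedge^{N_a}\mathbf L^2(\R^3;\C^2)$, let $H^0=\sum_aH_a$, where $H_a=H_{N_a}(y_a)-f(y_a)$. Its normalized ground state is $\Phi=\bigotimes_a\Phi_a$. If $\Pi$ is the projection on $\Phi$, then $H^0\ge\kappa(1-\Pi)$ for some $\kappa>0$.

Let $\mathbf 1_a$ be the indicator that all electrons of fragment $a$ are within $2s$ of the origin. Move the electrons and nuclei of each fragment $a$ by $v\mapsto Lu_a+R_av$. Let $V_{ab}$ be the resulting Coulomb interaction between fragments $a$ and $b$, multiplied by $\mathbf 1_a\mathbf 1_b$. Let $d_a$ be the dipole moment operator of fragment $a$ in its own frame, multiplied by $\mathbf 1_a$. The fragments are neutral, so a Taylor expansion gives, in operator norm,
\begin{equation}\label{eq:dipole}
V_{ab}=L^{-3}\,(R_ad_a)\cdot T(u_a-u_b)(R_bd_b)+O(s^3L^{-4}),\qquad \|V_{ab}\|=O(s^2L^{-3}).
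\end{equation}
Put $H'=H^0+\sum_{a<b}V_{ab}$ and $H=H_N(x(Lu,R))-\sum_af(y_a)$, with $N=\sum_a N_a$. We claim that the lowest eigenvalue of $H$ is simple and that, for some $\alpha>0$,
\begin{equation}\label{eq:localize}
\inf\operatorname{spec}H=\inf\operatorname{spec}H'+O(e^{-\alpha s}).
\end{equation}

Choose a smooth partition $\sum_{a=0}^n\chi_a^2=1$ of $\R^3$ with $|\nabla\chi_a|\le C/s$. For $a\ge1$, take $\chi_a$ equal to $1$ on $B(Lu_a,s)$ and supported in $B(Lu_a,2s)$. For an assignment $\pi:\{1,\dots,N\}\to\{0,\dots,n\}$, let $\chi_\pi=\prod_i\chi_{\pi(i)}(\bar r_i)$. The IMS localization formula reads
\[
\lb\Psi,H\Psi\rb=\sum_\pi\Big\lb\chi_\pi\Psi,\Big(H-\frac12\sum_{i,a}|\nabla\chi_a(\bar r_i)|^2\Big)\chi_\pi\Psi\Big\rb .
\]
Let $M_a$ be the number of electrons that $\pi$ assigns to $a\geq1$.

Suppose that $(M_a)\ne(N_a)$. Drop the kinetic energy and the mutual repulsion of the electrons assigned to $0$, and all repulsions between different clusters. Attractions between different clusters are $O(1/s)$, and $\chi_\pi\Psi$ is antisymmetric within each cluster. By \eqref{eq:neutral}, the term of $\pi$ is at least $c\|\chi_\pi\Psi\|^2$, with $c>0$ fixed.

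Suppose that $(M_a)=(N_a)$. Then $\chi_\pi\Psi$ is identified with a vector of $\cH$, which up to sign does not depend on $\pi$. On its support $H=H'$. The gradient term is at most $W$, defined as $Cs^{-2}$ times the indicator that some electron is farther than $s$ from its center. The operator $H'-W$ differs from $H^0$ by $o(1)$ in norm. It thus has a normalized ground state $\Phi'$ of energy $E'=o(1)$, and the rest of its spectrum is above $\kappa/2$.

It follows that $\inf\operatorname{spec}H\ge E'$. Moreover, $\lb\Psi,H\Psi\rb\ge\min(c,\kappa/2)\|\Psi\|^2$ under the single linear condition $\chi_\pi\Psi\perp\Phi'$.

For the converse bound, let $w=\min(e^{\alpha|X|},m)$, where $X$ collects the electron coordinates in $\cH$. Then
\[
\frac\kappa2\|w\Phi'\|^2-\kappa\|w\Phi\|^2
\le\lb w\Phi',(H'-W-E')w\Phi'\rb
=\frac12\big\||\nabla w|\Phi'\big\|^2\le\frac{\alpha^2}2\|w\Phi'\|^2 .
\]
Since $\Phi$ decays exponentially, taking $\alpha$ small and $m\to\infty$ bounds $\|e^{\alpha|X|}\Phi'\|$ uniformly. Hence $E'\le\inf\operatorname{spec}H'\le E'+O(e^{-\alpha s})$. Antisymmetrizing $\chi_\pi\Phi'$ adds copies with disjoint supports, and gives a trial state for $H$ of energy $E'+O(e^{-\alpha s})$. This proves \eqref{eq:localize}. Simplicity follows from the min-max principle.

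\paragraph{Reduction to cycles.}
Expand the lowest eigenvalue of $H^0+\sum\lambda_{ab}V_{ab}$ in its Rayleigh--Schr\"odinger series \cite{ReedSimon}. Monomials in the $\lambda_{ab}$ correspond to multigraphs $G$ on $\{1,\dots,n\}$. Let $c_G$ be their coefficients. At $\lambda_{ab}=1$, graphs with more than $n$ edges contribute $O((s^2L^{-3})^{n+1})=o(L^{-3n})$. Three kinds of the remaining graphs can be set aside.
\begin{enumerate}
\item If a vertex $a$ has no edge, then $c_G$ does not depend on $u_a$. These terms, averaged over $R$, form $h_L$ together with $\sum_af(y_a)$.
\item If the edges split into two nonempty sets with no common vertex, then $c_G=0$. Indeed, the eigenvalue is additive for perturbations which act on different tensor factors.
\item If a vertex $a$ has a single edge $ab$, then $c_G$ is linear in $V_{ab}$ and has no other dependence on $R_a$. Newton's theorem and neutrality give $\int V_{ab}\,dR_a=0$, so $\int c_G\,dR=0$.
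\end{enumerate}
Any other graph is connected, has at most $n$ edges, and has all degrees at least $2$. It is therefore a cycle through all the vertices. In its coefficient, we replace each $V_{ab}$ by the dipole term of \eqref{eq:dipole}. The error is $O(s^{2n+1}L^{-3n-1})=o(L^{-3n})$.

\paragraph{The coefficient of a cycle.}
Relabel so that $G=(1,\dots,n)$, and let $V_a$ be the operator on the edge $(a,a+1)$, with indices modulo $n$. Let $\cR=\int_0^\infty(e^{-tH^0}-\Pi)\,dt$ be the reduced resolvent. The Rayleigh--Schr\"odinger formula gives
\begin{equation}\label{eq:RS}
c_G=(-1)^{n-1}\sum_{\sigma}\lb\Phi,V_{\sigma(1)}\cR V_{\sigma(2)}\cdots\cR V_{\sigma(n)}\Phi\rb+\cdots ,
\end{equation}
where $\sigma$ runs over permutations. The omitted terms are multiples of products of at least two brackets $\lb\Phi,V\cR^{k}V\cdots V\Phi\rb$, in which each $V_a$ occurs once in total.

Write $d_a=\bar d_a+d_a'$, with $\bar d_a=\lb\Phi_a,d_a\Phi_a\rb$, and expand by multilinearity. Each vertex then carries two factors, each equal to $\bar d_a$ or $d_a'$. A bracket which contains exactly one factor $d_a'$, for some $a$, vanishes. Indeed, $\cR^k$ is a weighted integral of $e^{-tH^0}-\Pi$. Both of these operators are tensor products of operators that fix the $\Phi_a$, so fragment $a$ contributes $\lb\Phi_a,d_a'\Phi_a\rb=0$.

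Each vertex must therefore carry $(\bar d_a,\bar d_a)$ or $(d_a',d_a')$. If two vertices are of the first type, the edge operators split into two sets acting on different tensor factors, and the coefficient vanishes by additivity. So at most one vertex is of the first type. Every nonempty proper subset of the edges has at least two endpoints, and hence contains exactly one factor $d_a'$ for some $a$. All brackets formed from such subsets vanish. The omitted terms of \eqref{eq:RS} are thus zero, and $\Pi$ can be dropped from each $\cR$.

The sum over $\sigma$ becomes an integral of a time ordered product, over times $t_1,\dots,t_{n-1}\in\R$ attached to the edges, with $t_n=0$. This product factorizes over the fragments. Averaging over $R_a$ replaces the $3\times3$ matrix at vertex $a$ by $\frac13|\bar d_a|^2\,\mathrm{Id}$ or by $C_a(t_a-t_{a-1})\,\mathrm{Id}$, where
\[
C_a(t)=\frac13\sum_{i=1}^3\lb d'_{a,i}\Phi_a,\,e^{-|t|H_a}d'_{a,i}\Phi_a\rb .
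\]
The average of $c_G$ is therefore $(-1)^{n-1}L^{-3n}T_G(u)$ multiplied by
\[
\int_{\R^{n-1}}\Big(\prod_aC_a(t_a-t_{a-1})+\sum_a\frac{|\bar d_a|^2}3\prod_{b\ne a}C_b(t_b-t_{b-1})\Big)\,dt .
\]
As $s\to\infty$, the vectors $d'_{a,i}\Phi_a$ converge to those of the untruncated dipole. These limits are nonzero, since a component of the dipole operator has no eigenvector. Also $0\le C_a(t)\le Ce^{-\kappa|t|}$. The integral thus converges to some $\gamma_G>0$. \qed

\subsection{Proof of Lemma \ref{lem:nonzero}}

We extend the dot and cross products bilinearly to $\C^3$. The polynomials $q_{ab}=(u_a-u_b)\cdot(u_a-u_b)$, for $a<b$, are irreducible and pairwise non-proportional. The products $\prod_{ab\in G}\sqrt{q_{ab}}$, for different edge sets $G$, are therefore linearly independent over the rational functions. Since $\cD_0T_G$ is a rational multiple of this product, it suffices to prove that $\cD_0T_G$ is not identically zero for $G=(1,\dots,n)$.

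Put $e_a=u_a-u_{a+1}$ and $q_a=e_a\cdot e_a$. Then
\[
T_G=P\prod_aq_a^{-5/2},\qquad P=\tr\prod_a\big(q_a\,\mathrm{Id}-3e_ae_a^T\big).
\]
Let $p$ be the order of $\cD_0$, and let $\sigma(u,\xi)$ be its principal symbol, obtained by replacing $\nabla_{u_a}$ with $\xi_a$. Write
\[
\sigma\Big(u,\sum_at_a\,dq_a\Big)=\sum_{|\alpha|=p}\sigma_\alpha(u)\,t^\alpha .
\]
The chain rule gives
\[
\cD_0T_G=\prod_aq_a^{-5/2}\sum_{|\alpha|\le p}b_\alpha\,q^{-\alpha},
\]
where the $b_\alpha$ are polynomials. For $|\alpha|=p$, $b_\alpha$ is $P\sigma_\alpha$ multiplied by a nonzero constant.

Suppose that the last sum vanishes identically. Let $u^0\in(\C^3)^n$ be a closed polygon with
\begin{equation}\label{eq:null}
e_a\cdot e_a=0\quad\text{and}\quad e_a\cdot e_{a+1}\ne0\qquad\text{for all } a .
\end{equation}
The covector $\sum_at_a\,dq_a$ has components $\xi_a=2(t_ae_a-t_{a-1}e_{a-1})$. Consecutive edges are not parallel, so the $dq_a$ are independent at $u^0$. For any $\tau\in(\C\setminus\{0\})^n$, there are thus points $u(\epsilon)\to u^0$ at which $q_a=\epsilon\tau_a$. Multiplying the sum by $\epsilon^p$ and letting $\epsilon\to0$ gives $\sum_{|\alpha|=p}b_\alpha(u^0)\tau^{-\alpha}=0$. Since $P(u^0)=(-3)^n\prod_ae_a\cdot e_{a+1}\ne0$, all the $\sigma_\alpha(u^0)$ vanish.

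We now construct a polygon for which they do not. Under \eqref{eq:null}, the symbol of $P_a\cdot P_a$ is $-8t_at_{a-1}\,e_a\cdot e_{a-1}$, a nonzero polynomial in $t$. The symbol of $J_a$ is $2(t_a\ell_a-t_{a-1}\ell_{a-1})$, where
\[
\ell_a=(e_a,\,u_a\times e_a)=(e_a,\,u_{a+1}\times e_a)\in\C^6 .
\]
Since $n\ge7$, we may set $t_n=0$ while keeping $t_1,\dots,t_6$ free. The symbol of the determinant is then $2^6t_1\cdots t_6\det(\ell_1,\dots,\ell_6)$. It remains to satisfy \eqref{eq:null} with $\ell_1,\dots,\ell_6$ independent.

The vectors $A=(1,i,0)$, $B=(1,-i,0)$ and $C=(1,0,i)$ form a basis. Each has zero square, and their pairwise products are nonzero. Take the $n$ edges to be nonzero multiples of
\[
A,\ B,\ A,\ C,\ A,\ B,\quad\text{followed by}\quad C,\ B,\ C,\ B,\ \dots
\]
Each direction occurs at least twice, so the multiples can be chosen to close the polygon. Cyclically consecutive directions differ, so \eqref{eq:null} holds. Rescale each $\ell_a$ so that its first component is $A$, $B$ or $C$. Then $\ell_3-\ell_1$ and $\ell_5-\ell_3$ are nonzero multiples of $(0,B\times A)$ and $(0,C\times A)$. Also $\ell_6-\ell_2=(0,(\beta A+\beta'C)\times B)$ with $\beta'\ne0$. These three vectors span $\{0\}\times\C^3$, and the first components of $\ell_1,\ell_2,\ell_4$ form a basis. Hence $\ell_1,\dots,\ell_6$ are independent. \qed

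\subsection{Proof of Lemma \ref{lem:helium}}

The spatial ground state of two electrons is unique, positive and symmetric. The helium ground state is therefore a simple spin singlet.

Let $E_M$ be the energy with $M$ electrons. We have $E_0=0$ and $E_1=-2$. A product of two exponentials with exponent $27/16$ gives $E_2\le-(27/16)^2<-2.84$.

For $M\ge3$ we use Bazley's bound \cite{Bazley}. Let $\phi$ be the normalized $1s$ orbital for the charge $2$. The mean of $|\bar r_1-\bar r_2|$ in $\phi\otimes\phi$ is $35/32$. By the Cauchy--Schwarz inequality, $|\bar r_1-\bar r_2|^{-1}$ is at least $32/35$ times the projection on $\phi\otimes\phi$. The orbital $\phi$ has energy $-2$ and holds $m\le2$ electrons. The rest of the one-electron spectrum is at least $-1/2$. Hence
\[
E_M\ge\min_{m=0,1,2}\Big(-2m-\frac{M-m}2+\frac{32}{35}\binom m2\Big)\ge-3.09-\frac{M-2}2 .
\]
It follows that $E_M+0.8M\ge-1.2$ for $M\ne2$, whereas $E_2+1.6<-1.24$. If $\sum_aM_a\le2n$ and some $M_a\ne2$, then
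\[
\sum_aE_{M_a}\ge\sum_a(E_{M_a}+0.8M_a)-1.6\,n>nE_2 ,
\]
which is \eqref{eq:neutral}. \qed

\section{Second Order Lemmas from Section \ref{sec:second}}
\label{app:second}

\subsection{Proof of Lemma \ref{lem:ripple}}

\paragraph{The reference density.}
Starting from an element of $\cG$, cut off each $g_z$ smoothly at a large radius and convolve it with a narrow Gaussian. Add a small positive multiple of $|u|^3e^{-|u|^2}$ and normalize the charge. The resulting models $g^0$ are dense in $\cG$. They are positive and $C^2$, and their derivatives of order at most two are $O(e^{-|u|})$.

Let $\rho^0[Y]$ be the corresponding density of a nonempty $Y\in\Omega_\delta$. It is real analytic on the connected set $\R^3\setminus Y$, because the terms have Gaussian decay in a complex neighborhood of each point. It is not analytic at the atoms, so it is not constant. Therefore
\begin{equation}\label{eq:gradient}
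\nabla\rho^0[Y]\ne0\quad\text{almost everywhere.}
\end{equation}

\paragraph{The perturbation.}
Let $\lambda=2^{-j}$ and $c_0=(2\pi)^{3/2}e^{-1/2}$. For each charge $z$, set
\[
w_z(u)=\sum_m\frac{e^{5t_m^2/2}}{2c_0^2}\,a_m(u)\cos(\lambda t_m|u|)-\theta_z\,g^0_z(u),
\qquad g_z^{(j)}=g_z^0+\lambda^{-3/2}w_z .
\]
The constant $\theta_z$ is chosen so that $\int w_z=0$. It tends to $0$ as $\lambda\to\infty$, by the Riemann--Lebesgue lemma. For large $\lambda$ we have $g^{(j)}\in\cG$, and $g^{(j)}\to g^0$. Let $\rho^w[Y]$ be the density built from $w$, and put
\[
\beta=\lambda\,\rho^0[Y]*\psi_{j,\eta_1},\qquad \omega=\rho^w[Y]*\psi_{j,\eta_1}.
\]
Then $\lambda^{3/2}S_j[g^{(j)}]=\lb F_\lambda\rb$, where
\[
F_\lambda(Y-u)=\big|\,|\lambda^{1/2}\beta+\omega|*\psi_{j+1,\eta_2}(u)\big| .
\]

Let $M(Y)=\sum_{y\in Y}e^{-|y|}$, which is continuous and bounded on $\Omega_\delta$. The wavelets have zero integral, so $|\nabla\beta(u)|+|\omega(u)|\le CM(Y-u)$. For the same reason,
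\[
\big|\lambda^{1/2}\,|\beta|*\psi_{j+1,\eta_2}(u)\big|\le C\lambda^{-1/2}M(Y-u).
\]
The difference $\Delta=|\lambda^{1/2}\beta+\omega|-\lambda^{1/2}|\beta|$ satisfies $|\Delta|\le|\omega|$. We obtain
\begin{equation}\label{eq:Flambda}
F_\lambda\le CM\qquad\text{and}\qquad
F_\lambda(Y-u)=|\Delta*\psi_{j+1,\eta_2}(u)|+O(\lambda^{-1/2}).
\end{equation}

\paragraph{Linearization of the first modulus.}
Let $\lambda\to\infty$ along a sequence, and compute these fields for configurations $Y_\lambda\to Y\ne\emptyset$. Assume for now that $\partial_1\rho^0[Y]\ne0$ almost everywhere, and fix $u\notin Y$ where it is nonzero. For each $v$,
\[
\beta(u-v/\lambda)\to-ic_0\,\partial_1\rho^0[Y](u),
\]
which is nonzero and purely imaginary. At the point $u-v/\lambda$ we thus have $\Delta=\pm\operatorname{Im}\omega+o(1)$, with a sign independent of $v$. Dominated convergence in \eqref{eq:Flambda} gives
\[
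F_\lambda(Y_\lambda-u)=\Big|\int\rho^w[Y_\lambda](u-v/\lambda)\,k(v)\,dv\Big|+o(1),
\qquad k=(\operatorname{Im}\psi_{0,\eta_1})*\psi_{1,\eta_2}.
\]
Since $\hat\psi_\eta(\xi)=c_0e^{-|\xi|^2/2}(e^{\eta\cdot\xi}-1)$,
\[
\hat k(\xi)=-2ic_0^2\,e^{-5|\xi|^2/2}\,e^{\xi_2}\sinh\xi_1\,\sinh\xi_2 .
\]
For an atom $y$ of $Y_\lambda-u$, we have $\lambda|y+v/\lambda|=\lambda|y|+\hat y\cdot v+o(1)$. Furthermore,
\[
\int\cos\big(\lambda t|y|+t\hat y\cdot v\big)\,k(v)\,dv
=-2ic_0^2e^{-5t^2/2}\sinh(t\hat y_1)\sinh(t\hat y_2)\cosh\big(t\hat y_2-i\lambda t|y|\big).
\]
Up to $o(1)$, $F_\lambda(Y_\lambda-u)$ is therefore the modulus in \eqref{eq:I} for the configuration $Y_\lambda-u$, with the phases $\varphi_{y,m}=-\lambda t_m|y|$.

\paragraph{Equidistribution of the phases.}
When $u$ stays in a bounded set, only finitely many atoms $y_l^\lambda\to y_l$ of $Y_\lambda$ contribute. A nontrivial integer combination of their phases has the form $\lambda\sum_l\tau_l|u-y_l^\lambda|$. The $\tau_l$ are not all zero, since the $t_m$ are independent over $\mathbb Q$. The function $\sum_l\tau_l|u-y_l|$ is analytic away from the $y_l$ and singular at one of them, so its gradient is nonzero almost everywhere.

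Integrating by parts on small balls where this gradient does not vanish shows that $\exp(i\lambda\sum_l\tau_l|u-y_l^\lambda|)$ tends weakly to zero. Now approximate the modulus in \eqref{eq:I} uniformly by trigonometric polynomials in the phases, with coefficients continuous in $u$. For a continuous compactly supported probability density $\chi$, we get
\[
\int\chi(u)F_\lambda(Y_\lambda-u)\,du\to\int\chi(u)I(Y-u)\,du .
\]

\paragraph{Uniformity.}
Set $\tilde F(Y)=\iint\chi(u)F(R^{-1}Y-u)\,du\,dR$, so that $\lb\tilde F\rb=\lb F\rb$. By \eqref{eq:gradient} and Fubini's theorem, for any nonempty $Y$ the assumption on $\partial_1\rho^0$ holds for $R^{-1}Y$, for almost every $R$. Hence $\tilde F_\lambda(Y_\lambda)\to\tilde I(Y)$ whenever $Y_\lambda\to Y\ne\emptyset$. The same is true for $Y=\emptyset$, because $F_\lambda\le CM$.

Since $\Omega_\delta$ is compact and $\tilde I$ is continuous, $\epsilon_\lambda=\sup|\tilde F_\lambda-\tilde I|$ tends to zero. We also have $|\tilde F_\lambda-\tilde I|\le CM$, and hence $|\tilde F_\lambda-\tilde I|(Y)\le\sum_{y\in Y}\min(\epsilon_\lambda,Ce^{-|y|})$. Consequently,
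\[
\|\lb F_\lambda\rb-\lb I\rb\|_\delta\le\int_{\R^3}\min(\epsilon_\lambda,Ce^{-|y|})\,dy ,
\]
which tends to zero. \qed

\subsection{Proof of Lemma \ref{lem:dense}}

Let $\Lambda$ be a bounded linear form on the space of real functions with $\|h\|_\delta<\infty$, which vanishes on all $\lb I\rb$. By the Hahn--Banach theorem, it suffices to prove that $\Lambda$ vanishes on local energies.

A continuous function $F$ with compact support in $\Omega_\delta\setminus\{\emptyset\}$ vanishes unless $Y$ meets some ball $B_r=B(0,r)$. It then satisfies $\|\lb F\rb\|_\delta\le|B_r|\sup|F|$. There is thus a signed Radon measure $\mu$ on $\Omega_\delta\setminus\{\emptyset\}$ such that $\Lambda\lb F\rb=\int F\,d\mu$. Both $\mu$ and $|\mu|$ are invariant to isometries, and finite on each set $\{Y:Y\cap B_r\ne\emptyset\}$. We know that $\int I\,d\mu=0$ for every ripple.

\paragraph{Gaussian limit.}
The function \eqref{eq:I} depends continuously on the $t_m$. Hence $\int I\,d\mu=0$ for arbitrary $t_m>0$, which may be repeated. Replace each $(t_m,a_m)$ by $N$ copies of $(t_m,a_m/\sqrt N)$, and use the identity $|\zeta|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}\zeta)|\,d\theta$. For uniform $\varphi$, the variable $\operatorname{Re}(e^{i\theta}\cosh(b+i\varphi))$ has mean zero and variance $\frac12(\cos^2\theta+\sinh^2b)$. The total variance is bounded independently of $N$, $Y$ and $\theta$. The central limit theorem and dominated convergence give
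\begin{equation}\label{eq:sqrt}
\iint\sqrt{Q(Y,\theta)}\,d\mu(Y)\,d\theta=0,\qquad
Q(Y,\theta)=\sum_m\sum_{y\in Y}a_m(y)^2\,q(t_m,\hat y,\theta),
\end{equation}
where
\[
q(t,\hat y,\theta)=\sinh^2(t\hat y_1)\,\sinh^2(t\hat y_2)\,\big(\cos^2\theta+\sinh^2(t\hat y_2)\big).
\]

\paragraph{Recovering the coordinates up to sign.}
Fix $r>0$. Enumerate as $Q_1,Q_2,\dots$ the functions $Q$ with a single term $(t,a)$, where $t$ is rational, $a$ is nonzero for only one charge, and its profile belongs to a fixed countable uniformly dense subset of $C_c^\infty(0,r)$. Multiply them by positive constants so that $Q_0=\sum_{l\ge1}Q_l$ converges uniformly. By a limit, \eqref{eq:sqrt} holds for $Q_0+\sum_{l=1}^ps_lQ_l$, for all $p$ and all small $s_l$. On $\{Q_0>0\}$, define
\[
\Gamma=(Q_l/Q_0)_{l\ge1}\in[0,1]^{\N}.
\]
Expand the square root in powers of the $s_l$. No binomial coefficient $\binom{1/2}{k}$ vanishes, so the finite measure $\sqrt{Q_0}\,d\mu\,d\theta$ integrates every monomial in $\Gamma$ to zero. By the Stone--Weierstrass theorem, its image under $\Gamma$ is zero.

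Call $(Y,\theta)$ \emph{regular} if the atoms of $Y$ have distinct norms and no zero coordinate, and if $\theta\notin\frac\pi2\Z$. For each $Y$, the conditions on the atoms hold for $Y-u$, for almost every $u$. Since $|\mu|$ is translation invariant, Fubini's theorem shows that almost every pair is regular. For a regular pair, $Q_0>0$ if and only if $Y$ meets $B_r$.

On regular pairs, $\Gamma$ determines, for each charge and each rational $t>0$, the measure $Q_0^{-1}\sum_yq(t,\hat y,\theta)\,\delta_{|y|}$ on $(0,r)$, where the sum is over the atoms of that charge. It thus determines the norm and the charge of each atom in $B_r$, and the entire function $t\mapsto q(t,\hat y,\theta)/Q_0$. The first two zeros of odd order of this function on the positive imaginary axis are
\[
\frac{i\alpha}{|\hat y_2|}\quad\text{and}\quad\frac{i(\pi-\alpha)}{|\hat y_2|},
\qquad\alpha=\arcsin|\cos\theta|\in(0,\tfrac\pi2).
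\]
They give $|\hat y_2|$ and $\cos^2\theta$. The exponential growth rate as $t\to+\infty$ is $2|\hat y_1|+4|\hat y_2|$, which gives $|\hat y_1|$. So $\Gamma$ determines the charges and the triples $(|y_1|,|y_2|,|y_3|)$ of the atoms in $B_r$. Together with $\cos^2\theta$, these determine $Q_0$.

Fix a list of $p\ge1$ charges. For $W\in C_c((\R^3)^p)$, let
\[
F_W(Y)=\sum W(y^1,\dots,y^p),\qquad \mu_p(W)=\int F_W\,d\mu,
\]
where the sum is over ordered lists of distinct atoms of $Y$ with these charges. Suppose that $W$ is even in each of its $3p$ variables, and take $r$ such that $W$ is supported in $B_r^p$. On regular pairs with $Q_0>0$, the quotient $F_W/\sqrt{Q_0}$ is then a function of $\Gamma$. This function is continuous on the image of each compact set of such pairs, and countably many of these compact sets carry the whole measure. It can therefore be taken Borel and integrated against the image measure, which is zero. We conclude that
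\begin{equation}\label{eq:even}
\mu_p(W)=0\quad\text{if $W$ is even in each of its $3p$ variables.}
\end{equation}

\paragraph{Recovering the signs.}
We now prove that $\mu_p=0$. This Radon measure is invariant to isometries applied to all the points at once. It vanishes on the open set where $|y^k-y^l|<\delta$ for some $k\ne l$. By \eqref{eq:even}, the sum of its images under the $2^{3p}$ changes of sign is zero.

For $\varepsilon\in\{\pm1\}^p$ and $v\in\R^3$, let
\[
D_{\varepsilon,v}=\sum_k\varepsilon_k\,v\cdot\nabla_{y^k}.
\]
Suppose that a change of sign acts on the $i$-th coordinates with the pattern $\varepsilon$. By translation invariance, $D_{\varepsilon,\eta_i}$ annihilates the corresponding image of $\mu_p$. The eight changes of sign whose three patterns are constant are isometries, and preserve $\mu_p$. Applying the following product to the sum of the images therefore gives
\begin{equation}\label{eq:product}
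\Big(\prod_{i=1}^3\ \prod_{\varepsilon\text{ nonconstant}}D_{\varepsilon,\eta_i}\Big)\mu_p=0 .
\end{equation}
By rotation invariance, \eqref{eq:product} holds for every orthonormal basis.

Suppose that $\mu_p\ne0$. Consider the nonzero distributions $\nu$ obtained from $\mu_p$ by differential operators with constant coefficients. For nonconstant $\varepsilon$, let $X_\varepsilon(\nu)=\{v:D_{\varepsilon,v}\nu=0\}$. This is a proper subspace of $\R^3$. Otherwise $\nu$ would be invariant under all the translations $y^k\mapsto y^k+\varepsilon_kv$. Taking $k,l$ with $\varepsilon_k\ne\varepsilon_l$, these move any point to one where $y^k=y^l$, near which $\nu$ vanishes. We would get $\nu=0$.

Choose $\nu$ which maximizes $\sum_\varepsilon\dim X_\varepsilon(\nu)$, and an orthonormal basis with no vector in any $X_\varepsilon(\nu)$. Apply the factors of \eqref{eq:product} for this basis to $\nu$, one at a time. Differentiation can only enlarge the subspaces $X_\varepsilon$. By induction and maximality, each result is nonzero and has the same subspaces as $\nu$. But \eqref{eq:product} implies that the final result is zero. This contradiction proves that $\mu_p=0$.

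\paragraph{Local energies.}
We have shown that $\Lambda\lb F_W\rb=0$ for all $W$, all $p\ge1$ and all lists of charges. The $F_W$ and the constants span an algebra which separates the points of $\Omega_\delta$, and is therefore dense in $C(\Omega_\delta)$. Let $\chi$ be a continuous compactly supported probability density. For $V\in C(\Omega_\delta)$, put
\[
F^V(Y)=\sum_{y\in Y}\chi(y)\,V(Y-y).
\]
If $V$ belongs to this algebra, then $F^V$ is a finite sum of functions $F_W$, so $\Lambda\lb F^V\rb=0$. Since $\|\lb F^V\rb\|_\delta\le\sup|V|$, this extends to every continuous $V$. When $V$ is invariant to $\OO(3)$, $\lb F^V\rb$ is the local energy defined by $V$. \qed

\end{document}
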